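# Can One Rewriting Teach Every Task?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewriting is known to raise the epiplexity of one cryptographic source from a constant to a logarithm. Under the same assumption, the existence of one-way functions, we prove a rewriting theorem for every efficiently computable task. A single deterministic rewriter, which knows nothing about the task, forces every near-optimal model to store an approximation of the task's rule. A fixed polynomial-time procedure turns any low-loss model of the rewritten data into an accurate predictor using only $n^\varepsilon$ labels, although the rule may take nearly $n$ bits to describe. For suitable tasks, deleting or moving $n^\varepsilon$ bits raises epiplexity from a constant to almost the document length, and downstream accuracy from chance to $1-o(1)$. We also show that deleting $O(\log n)$ bits cannot have this effect, and that one-way functions are necessary in a precise sense.

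## 1 Introduction

Anonymous (2026) explain the benefit of rewritten pretraining data through epiplexity, the length of the best time-bounded model of the data (Finzi et al., 2026). Their main results, Propositions 5.1–5.3, concern a document containing an $m$-bit seed, an input, and the value of a pseudorandom function. For some seeds, deletion, reordering, and fictional rewriting each raise epiplexity from $O(1)$ to more than $\lfloor\log m\rfloor$.

These results concern one kind of source, and the guaranteed gain is exponentially smaller than the edit. They also bound only the size of the model, so the connection to generalization rests on experiments. We therefore ask: *Is there one simple rewriting that makes a learner acquire the rule behind the data, whatever that rule is?*

We show that there is. Our contributions are:

- **Every task.** After a fixed rewriting, the length of every near-optimal model lies between the approximate and exact description lengths of the task, up to a small additive term. Before rewriting, it is small (Theorem 4.1).
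- **Nearly maximal gaps.** An edit of $n^\varepsilon$ bits can raise epiplexity from $O(1)$ to $n-n^\varepsilon$ (Corollary 4.2). For suitable pseudorandom functions, all three logarithmic bounds of Anonymous (2026) become linear (Proposition 4.3).
- **Provable generalization.** Low loss on rewritten data implies accurate prediction after fine-tuning on few labels. Near-optimal models of the source can remain at chance with nearly $n$ labels (Section 5).
- **Matching limits.** We determine how short a deletion can be, assuming exponential security, and prove that one-way functions are necessary (Section 6).

## 2 Related work

**Computationally bounded information.** Finzi et al. (2026) define epiplexity and obtain an $\Omega(\log n)$ lower bound from one-way functions. Anonymous (2026) turn it into a separation between source and rewritten data. We use the likelihood-threshold test of the former and a Kraft inequality argument of the latter. Milovanov & Vereshchagin (2017) study related polynomial-time notions for individual strings.

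**Decoding from distinguishers.** Recovering a function from a distinguisher underlies the extractors of Trevisan (2001), the learners of Carmosino et al. (2016), and the direct product generator of Hirahara (2020). Our decoder combines the hybrid argument (Yao, 1982), the theorem of Goldreich & Levin (1989), and the uniform direct product decoder of Impagliazzo et al. (2010). We analyze the last step by relative entropy, as in parallel repetition (Raz, 1998; Chung & Pass, 2015). Our contribution is the rewriting and what these tools imply about it.

**Leakage and prediction.** A model can be viewed as bounded leakage about a task. Extracting a short seed and expanding it pseudorandomly is an established defense against leakage (Dziembowski, 2006; Dziembowski & Pietrzak, 2008). Our necessity result uses the known link between inversion and next-bit prediction (Impagliazzo & Luby, 1989; see also Mazor et al., 2026).

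## 3 Preliminaries

We write $\log$ for the binary logarithm. The size parameter is $n$, and fixed key and template symbols are omitted from documents.

**Models.** Programs use a prefix-free code independent of $n$. Calling a program from a fixed routine adds $O(1)$ bits and polynomial time. Hard-coding $j\le\mathrm{poly}(n)$ bits adds $j+O(\log n)$ bits. A *model* is a program $p$ that samples from a distribution and evaluates its probabilities within a polynomial budget $T(n)\ge|p|$. It is *causal* if it also evaluates the conditional probability of each token given the earlier ones. Tokens may be bits or whole fields.

Programs receive $1^n$ and a public string $\sigma_n$ of polynomial length, independent of any random seed. Empty strings give the setting of Anonymous (2026). Our results hold for every choice of $(\sigma_n)$, and only Proposition 6.2 needs this freedom.

**Epiplexity.** For a random document $\mathbf x$, let
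$$L(p;\mathbf x)=|p|+\mathbb E[-\log p(\mathbf x)].$$
A model is *$\Delta$-optimal* if it minimizes $L$ to within $\Delta$ in the class considered, general or causal. Epiplexity is the length of a $0$-optimal model. Comparison with the uniform model shows that it is at most the document length plus $O(1)$.

**Pseudorandomness.** Security is always against nonuniform polynomial-time adversaries. Let $\lambda(n)$ be an efficiently computable power of two with $\lambda=\omega(\log n)$ and $\lambda\le n^{1/5}$. Call it a *secure length* if there is a $\mathrm{poly}(n)$-time generator
$$G:\{0,1\}^\lambda\to\{0,1\}^{4n}$$
whose output circuits of size $\mathrm{poly}(n)$ distinguish from uniform with negligible advantage. We truncate its output as needed.

One-way functions give secure lengths $\lambda\le n^\varepsilon$ for every $\varepsilon>0$ (Håstad et al., 1999). If exponentially secure generators exist, every $\lambda$ as above is secure.

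## 4 Learning a rule from rewritten data

Our rewriting rests on one idea:

> *If a long passage is determined by a few hidden answers, a learner must know the answers to predict the passage.*

**Setup.** A *task* is any function $g:\{0,1\}^d\to\{0,1\}$, where $d\le\mathrm{poly}(n)$. Inputs follow a distribution $D$ given by a fixed polynomial-time causal model, such as the uniform distribution. Fix a secure length $\lambda$ and put
$$\delta=1/\lambda,\qquad t=\lambda^3,\qquad k=\lambda t,\qquad s=3k(d+1).$$
When $d\le n^{\varepsilon/2}$, we can choose $\lambda$ so that $s=o(n^\varepsilon)$.

A raw document lists $k$ independent inputs $\mathbf a\sim D^k$ and their labels $b_i=g(a_i)$. Split the labels into $\lambda$ blocks of length $t$, let $c\in\{0,1\}^\lambda$ be the block parities, and put $y=G(c)\in\{0,1\}^n$. Let the *answer field* $v$ be either $b$ or $c$. We consider
$$\mathbf x_{\rm raw}=(\mathbf a,b),\qquad \mathbf x=(\mathbf a,v,y),\qquad \mathbf x_{\rm del}=(\mathbf a,y),\qquad \mathbf x_{\rm ord}=(\mathbf a,y,v).$$

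**Deletion and reordering.** Starting from $\mathbf x$, the last two documents arise by deleting $v$ or moving it to the end. Both operations belong to the minimal rewriting model of Anonymous (2026).

**Fictional rewriting.** Starting from $\mathbf x_{\rm raw}$, the document $\mathbf x_{\rm del}$ replaces the answers by an invented name $y$. This rewriter is a constant-length program with no secret seed and no access to $g$ beyond the document.

Let $K_\delta(g)$ be the length of the shortest randomized program that runs in time $T'$ and predicts $g(a)$, for $a\sim D$, with error at most $\delta$. The polynomial $T'$ is supplied by the theorem.

**Theorem 4.1.** *Fix $\lambda$, $D$, and a polynomial $T_0$. For every sufficiently large polynomial budget $T$, there are a polynomial $T'$ and a constant $C$ such that the following holds for all large $n$, every task $g$, and every $\Delta\ge0$.*

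*(a) In either model class, every $\Delta$-optimal model of $\mathbf x_{\rm raw}$ or $\mathbf x$ has length at most $k+\Delta+C$. If $v=c$ and $K_\delta(g)>2s+\Delta$, then a fixed program is $C$-optimal for $\mathbf x$, and every $\Delta$-optimal model of $\mathbf x$ satisfies*
$$|p|\le\Delta+C.$$

*(b) Suppose a program of length $m\le n-2\lambda-\Delta$ computes $g$ in time $T_0$. Then every $\Delta$-optimal model of $\mathbf x_{\rm del}$, and every $\Delta$-optimal causal model of $\mathbf x_{\rm ord}$, satisfies*
$$K_\delta(g)-s\le|p|\le m+\Delta+C.$$

The proof is in Appendix B.1. In the source, not knowing $g$ costs at most $k$ bits. After rewriting it costs almost $n$, so storing the rule becomes worthwhile. The task need not be random or cryptographic.

The two bounds nearly meet whenever approximation and extra time do not much shorten the description of $g$. A random table of $m=2^d$ facts with uniform inputs is an example. A predictor with error $\delta$ rounds to a table with error at most $2\delta$, so it fits only $2^{o(m)}$ tables.

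**A nearly maximal gap.** Let $q$ be the least power of two with $q\ge n^3$. For $\xi\in\{0,1\}^j$ with $j\le n$, let $P_\xi\in\mathbb F_q[X]$ have coefficient vector $\xi$. On uniform inputs from $\mathbb F_q^2$, define
$$g_\xi(u,u')=\langle P_\xi(u),u'\rangle\bmod2,$$
where field elements are read as bit vectors. This is the Reed–Solomon code concatenated with the Hadamard code. Here $d=O(\log n)$, so $s=o(n)$. Distinct $\xi,\xi'\in\{0,1\}^j$ satisfy
$$\mathbb E(-1)^{g_\xi+g_{\xi'}}=\Pr_u[P_\xi(u)=P_{\xi'}(u)]\le n^{-2}.\tag{1}$$

**Corollary 4.2.** *Let $j=n-2s$, $v=c$, and $\Delta\le s$. For large $n$ and all but a $2^{-\lambda}$ fraction of the tasks $g_\xi$, every $\Delta$-optimal model of $\mathbf x$ has length at most $\Delta+C$. After deleting the $\lambda$-bit answer field, or moving it in the causal class, every $\Delta$-optimal model has length at least $n-4s$.*

The proof is in Appendix B.2. These documents have at most $n+s$ bits, so the gap is within $O(s)$ of the largest possible.

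**The original documents.** The method also strengthens the three propositions of Anonymous (2026) in their own format. Their source is $(z,a,f_z(a))$, where $z\in\{0,1\}^m$ is fixed, $a\in\{0,1\}^m$ is uniform, and $f$ is a pseudorandom function with $4m$ output bits. Deletion removes $z$, and reordering moves it last. The factual extension appends $(a,f_z(a))$. The fictional extension appends $(\pi_w(a),f_z(\pi_w(a)))$, where $\pi$ is a pseudorandom permutation with a hidden $\lfloor m/3\rfloor$-bit seed $w$.

**Proposition 4.3.** *Assume one-way functions exist, and fix $0<\varepsilon<1$. There are such $f$ and $\pi$, and a constant $C$, with the following property. For every sufficiently large polynomial budget, all large $m$, and at least 99% of the pairs $(z,w)$:*

1. *The source and its factual extension have epiplexity below $C$, in either class.*
2. *The deletion has epiplexity between $m-m^\varepsilon$ and $m+O(\log m)$. So does the reordering in the causal class.*
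3. *The fictional extension has epiplexity at least $m/3-m^\varepsilon$.*

The proof is in Appendix B.3. Some choice of $f$ is unavoidable: if $f$ reads only $\sqrt m$ seed bits, the deletion has epiplexity $O(\sqrt m)$.

## 5 Generalizing from rewritten data

We next show that the stored rule can be used. The *excess loss* of a model is its expected log loss minus the entropy of the document.

**Theorem 5.1.** *In the setup of Section 4, fix a polynomial budget. There is a randomized polynomial-time fine-tuning algorithm with the following property. Let $g$ be any task and $\beta\in[0,1]$. Let $p$ be any model of $\mathbf x_{\rm del}$, or causal model of $\mathbf x_{\rm ord}$, with excess loss at most $\beta n$. Given likelihood queries to $p$ and $2k$ random labeled examples, the algorithm outputs a predictor for $g$ with error at most $\delta$, with probability at least $1-\beta-o(1)$.*

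*In particular, it succeeds with probability $1-o(1)$ on every model in Theorem 4.1(b) when $m+\Delta=o(n)$, and on every rewritten-data model in Corollary 4.2.*

The number of labels can be made at most $n^\varepsilon$, whatever the complexity of $g$ or the input dimension. Near-optimal models of the source have no such guarantee.

**Proposition 5.2.** *Draw $\xi$ uniformly from $\{0,1\}^{n-2s}$ and let $\Delta\le s$. Give a computationally unbounded learner any $\Delta$-optimal model of $\mathbf x_{\rm raw}$ or $\mathbf x$, together with $n-5s$ labels of $g_\xi$ on inputs of its choice. For large $n$, its predictor has accuracy at least $1/2+1/n$ with probability at most $n^22^{-s}$.*

Both proofs are in Appendix B.4. For these tasks, rewriting lowers the number of labels needed downstream from $n-o(n)$ to $n^\varepsilon$.

## 6 Limits of rewriting

**Short deletions.** A logarithmic field can be summed out efficiently, and doing so preserves near-optimality.

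**Proposition 6.1.** *Let $\mathbf y$ be obtained from an arbitrary random document $\mathbf x$ by deleting a fixed field of $O(\log n)$ bits. For every fixed polynomial-time model $p_0$, there are a fixed model $p_1$ and a constant $C$ with the following property in the general class. For every sufficiently large polynomial $T$ there is a polynomial $T'$ such that, if $p_0$ is $\Delta$-optimal for $\mathbf x$ under $T'$, then $p_1$ is $(\Delta+C)$-optimal for $\mathbf y$ under $T$.*

The proof is in Appendix B.5. With exponentially secure generators, Corollary 4.2 allows any admissible $\lambda=\omega(\log n)$. Under that assumption, superlogarithmic deletions are therefore necessary and sufficient for a gap that holds for near-optimal models at all polynomial budgets.

**The assumption.** Call a source *samplable* if a polynomial-time algorithm generates its documents, of a common length, from a uniformly chosen seed and fresh randomness.

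**Proposition 6.2.** *One-way functions exist if and only if some samplable source and polynomial-time rewriting have the following property. For every sufficiently large polynomial budget, all public strings $(\sigma_n)$, every constant $C$, and all large $n$, at least half of the seeds give rewritten data with no $C$-optimal model of length at most $C$.*

The proof is in Appendix B.6. In this setting, the existence of any unbounded gap already implies the nearly maximal gap of Corollary 4.2.

## 7 Conclusion

One task-independent rewriting forces near-optimal models to store an approximation of any efficiently computable rule, in a form that few labels can recover. As in the work we build on, optimality refers to expected loss. We do not claim that rewriting reduces the samples or computation needed to find a good model. Our rewritten passages are pseudorandom and our fine-tuner is a decoder, so natural text and gradient-based fine-tuning remain open.

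## References

Anonymous. Why does rewriting pretraining data improve generalization? arXiv:2612.30115, 2026.

M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. *CCC*, 2016.

K.-M. Chung and R. Pass. Tight parallel repetition theorems for public-coin arguments using KL-divergence. *TCC*, 2015.

S. Dziembowski. On forward-secure storage. *CRYPTO*, 2006.

S. Dziembowski and K. Pietrzak. Leakage-resilient cryptography. *FOCS*, 2008.

M. Finzi, S. Qiu, Y. Jiang, P. Izmailov, J. Z. Kolter, and A. G. Wilson. From entropy to epiplexity: Rethinking information for computationally bounded intelligence. arXiv:2601.03220, 2026.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *JACM*, 1986.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

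S. Hirahara. Unexpected hardness results for Kolmogorov complexity under uniform reductions. *STOC*, 2020.

R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: Simplified, optimized, and derandomized. *SIAM J. Comput.*, 2010.

R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

M. Luby and C. Rackoff. How to construct pseudorandom permutations from pseudorandom functions. *SIAM J. Comput.*, 1988.

N. Mazor, A. Morgan, and R. Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.

A. Milovanov and N. Vereshchagin. Stochasticity in algorithmic statistics for polynomial time. *CCC*, 2017.

M. Naor and O. Reingold. On the construction of pseudorandom permutations: Luby–Rackoff revisited. *J. Cryptology*, 1999.

R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

L. Trevisan. Extractors and pseudorandom generators. *JACM*, 2001.

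A. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.

## A Decoding a task from a test

A *test* $\varphi$ is a randomized Boolean function of $(\mathbf a,c)$. In the *real* experiment, $\mathbf a\sim D^k$ and $c$ consists of the block parities of the labels. In the *ideal* experiment, $c$ is instead uniform and independent. Let $\mathrm{adv}(\varphi,g)$ be the real acceptance probability minus the ideal one.

We use the Goldreich–Levin theorem in the following form. Suppose a randomized oracle predicts $\langle r,h\rangle\bmod2$, for uniform $r\in\{0,1\}^t$, with probability at least $1/2+\gamma$. Then a $\mathrm{poly}(t/\gamma)$-time oracle algorithm outputs $h$ with probability at least $1/\mathrm{poly}(t/\gamma)$.

**Lemma A.1.** *There is a randomized polynomial-time oracle algorithm such that, for large $n$ and uniformly over all $g$ and $\varphi$:*

*(i) Given $\varphi$ and $k+t$ random labeled examples, it outputs a polynomial-time oracle predictor with error at most $\delta/2$, with probability at least $\mathrm{adv}(\varphi,g)-o(1)$.*

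*(ii) If $\mathrm{adv}(\varphi,g)\ge1/n$, there is a fixed list of $k+t$ labeled examples for which running the algorithm and applying its output predicts $g$ with error at most $\delta$.*

*Proof.* Put $\gamma=n^{-3}$. The first $k$ examples give a real sample $\omega=(\omega_1,\dots,\omega_\lambda)$, where $\omega_i$ consists of the $i$th block of inputs and its parity.

Define a parity predictor $B_i$ as follows. On a block $\alpha$, choose a uniform bit $c'$. Run $\varphi$ on $\omega_{<i}$, followed by $(\alpha,c')$ and fresh ideal blocks. Output $c'$ if the test accepts and $1-c'$ otherwise. Call $\omega$ *good* if some $B_i$ is correct with probability at least $1/2+\gamma$ on $\alpha\sim D^t$.

**Claim 1: $\Pr[\omega\text{ is good}]\ge\mathrm{adv}(\varphi,g)-\lambda\gamma$.**

Let $V_i$ be the acceptance probability on $\omega_{\le i}$ followed by ideal blocks. By its definition, $B_i$ succeeds with probability
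$$\tfrac12+\mathbb E[V_i\mid\omega_{<i}]-V_{i-1}.$$
Let $I_i$ indicate that $B_1,\dots,B_i$ all succeed with probability below $1/2+\gamma$, with $I_0=1$. Since $I_i$ depends only on $\omega_{<i}$,
$$\mathbb E[V_iI_i]\le\mathbb E[V_{i-1}I_{i-1}]+\gamma.$$
Thus $\mathbb E[V_\lambda I_\lambda]\le V_0+\lambda\gamma$. The claim follows from $\mathbb EV_\lambda\le\mathbb E[V_\lambda I_\lambda]+\Pr[I_\lambda=0]$.

Now fix a good $\omega$ and a successful $B_i$. For a pair of inputs, put $\tilde g(a,a')=g(a)\oplus g(a')$. Let $\mu=D^2$ and $u=(u_1,\dots,u_t)\sim\mu^t$.

**Claim 2: an efficient algorithm $Q$ outputs all the values $\tilde g(u_j)$ with probability at least a fixed $\eta=1/\mathrm{poly}(n)$.**

Write $u_j=(a_j,a'_j)$. For $r\in\{0,1\}^t$, form a block $\alpha(r)$ by taking $a_j$ when $r_j=1$ and $a'_j$ otherwise. It has distribution $D^t$, and its label parity is
$$\langle r,(\tilde g(u_j))_j\rangle\oplus\bigoplus_jg(a'_j).$$
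By averaging, with probability at least $\gamma$ over $u$, the value $B_i(\alpha(r))$ is correct with probability at least $1/2+\gamma/2$ over $r$ and the coins of $B_i$. The algorithm $Q$ guesses the bit $\bigoplus_jg(a'_j)$ and applies Goldreich–Levin.

**Claim 3: without further labels, we can generate a predictor that has error at most $\delta/4$ with probability at least $\eta/4$.**

Draw $u\sim\mu^t$, record $h=Q(u)$, and choose $j\in\{1,\dots,t\}$ uniformly. To predict $\tilde g(u^*)$, run $Q$ on $(u_{<j},u^*,\text{fresh pairs})$ up to $R=\lceil t/\eta\rceil$ times. At the first run whose first $j-1$ outputs equal $h_{<j}$, return the $j$th output. If there is no such run, return $0$.

Let $W$ be the event that all outputs of $Q(u)$ are correct, and $W_{<j}$ the event that the first $j-1$ are. Put $\eta_0=\Pr[W]\ge\eta$, and let $\nu$ be the law of $u$ given $W$. We bound the expected error conditional on $W$.

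Since $\nu\le\mu^t/\eta$, its relative entropy from $\mu^t$ is at most $\ln(1/\eta)$ nats. By the chain rule, Pinsker's inequality, and concavity, replacing an independent $u^*\sim\mu$ by $u_j$ changes the expected error by at most $\sqrt{\ln(1/\eta)/(2t)}$. We make this replacement.

In the unconditioned experiment, define
$$A_j=\Pr[W_{<j}\mid u_{<j}],\qquad A'_j=\Pr[W_{<j}\mid u_{\le j}].$$
Then $A_1=1$ and $\nu(u)=\mu^t(u)A_{t+1}/\eta_0$. A run passes the comparison with probability $A'_j$. Given that it passes, it is correct with probability $\theta_j=A_{j+1}/A'_j$.

With the convention $0/0=0$, each ratio $A'_j/A_j$ has mean at most one under $\mu^t$, conditional on $u_{<j}$. Therefore
$$\mathbb E_\nu\prod_j\theta_j^{-1}\le\frac1{\eta_0}\,\mathbb E_{\mu^t}\prod_j\frac{A'_j}{A_j}\le\frac1\eta.$$
Jensen's inequality and $1-\theta\le\ln(1/\theta)$ give $\sum_j\mathbb E_\nu(1-\theta_j)\le\ln(1/\eta)$.

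The probability that no run passes is $(1-A'_j)^R\le1/(RA'_j)$. Since $A'_j\ge\Pr[W\mid u_{\le j}]$, we have $\mathbb E_\nu[1/A'_j]\le1/\eta$. The expected error on an independent pair is thus at most
$$\sqrt{\frac{\ln(1/\eta)}{2t}}+\frac{\ln(1/\eta)+1}{t}=o(\delta),$$
because $t=\lambda/\delta^2$ and $\ln(1/\eta)=o(\lambda)$.

Finally, fix a random $a'\sim D$ and a uniform guess for $g(a')$. Predict $g(a)$ by adding the guess to the prediction for $\tilde g(a,a')$. Conditional on $W$ and a correct guess, the expected error is $o(\delta)$. Markov's inequality proves the claim.

To finish, generate $\lceil4\lambda/\eta\rceil$ independent candidates for every $i\le\lambda$. If $\omega$ is good, one has error at most $\delta/4$, except with probability $e^{-\lambda}$. Return the candidate that does best on the remaining $t$ examples. By Hoeffding's inequality, all empirical errors are within $\delta/8$ of the true errors, except with probability $\mathrm{poly}(n)e^{-\lambda/32}$.

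Hence, for every good $\omega$, the output has error at most $\delta/2$ except with negligible probability. Claim 1 gives (i). For (ii), Claim 1 shows that a good $\omega$ exists. Fix it, and by averaging fix the last $t$ examples so that the failure probability stays below $\delta/2$. ∎

We record two consequences of (ii). The fixed examples occupy at most $2k(d+1)$ bits. So if a fixed polynomial-time routine computes $\varphi$ using a model $p$, then for a suitable polynomial $T'$,
$$\mathrm{adv}(\varphi,g)\ge1/n\quad\Longrightarrow\quad K_\delta(g)\le|p|+s.\tag{2}$$

Next, by (1), a predictor has error at most $\delta$ on at most one $g_\xi$ with $\xi\in\{0,1\}^j$. A fixed test therefore has advantage at least $1/n$ on at most $2^s$ of these tasks. Let $(\varphi_p)$ be any tests indexed by programs and independent of $\xi$. There are at most $2^l$ programs of length at most $l$, so for all but a $2^{-\lambda}$ fraction of $\xi$, every $p$ satisfies
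$$\mathrm{adv}(\varphi_p,g_\xi)\ge1/n\quad\Longrightarrow\quad|p|>j-s-\lambda.\tag{3}$$

## B Proofs

### B.1 Proof of Theorem 4.1

Each document contains $\mathbf a$ and is determined by it, so its entropy is $H=H(D^k)$. Every model has loss at least $H$.

For a document, or a prefix containing $\mathbf a$ in the causal class, put $e=-\log(p(\cdot)/D^k(\mathbf a))$. In the real experiment $\mathbb E2^{-e}\le1$. Since $\max(-e,0)\le2^{-e}$,
$$\mathbb E\max(e,0)\le\mathbb Ee+1.\tag{4}$$

**Claim 1: part (a) holds.**

Let $p_0$ draw $\mathbf a\sim D^k$, draw the answers uniformly, and compute $y$ if it is present. This is a causal model of constant length $C_0$ with loss at most $H+k$. Hence every $\Delta$-optimal model has length at most $k+\Delta+C_0$.

Now let $v=c$ and $K_\delta(g)>2s+\Delta$. The loss of $p_0$ on $\mathbf x$ is $H+\lambda$. For a $\Delta$-optimal $p$, evaluate $e$ on $(\mathbf a,c,G(c))$, and let $\bar e$ be $\lceil e\rceil$ clipped to $[0,\lambda]$. Consider the test that accepts with probability $1-\bar e/\lambda$.

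In the ideal experiment,
$$\mathbb E2^{-\bar e}\le\mathbb E2^{-e}+2^{-\lambda}\le2^{1-\lambda},$$
so $\mathbb E\bar e\ge\lambda-1$. In the real experiment, (4) gives $\mathbb E\bar e\le\mathbb Ee+2$.

If the real value of $\mathbb Ee$ were below $\lambda-4$, the test would have advantage above $1/\lambda$. Then (2) would give $K_\delta(g)\le k+\Delta+C_0+s\le2s+\Delta$, a contradiction. So $p$ has loss at least $H+\lambda-4$, and comparison with $p_0$ gives $|p|\le\Delta+C_0+4$. Applying the loss bound to an optimal $p$ shows that $p_0$ is $(C_0+4)$-optimal.

**Claim 2: low loss on rewritten data gives a test with large advantage.**

Let $p$ be a model of $\mathbf x_{\rm del}$, or a causal model of $\mathbf x_{\rm ord}$, with excess loss $E$. Evaluate $e$ on $(\mathbf a,G(c))$, and let $\varphi_p$ accept when $e\le n-\lambda$. A prefix is at least as probable as the whole document, so $\mathbb Ee\le E$ in the real experiment. By (4) and Markov's inequality, the test rejects with probability at most $(E+1)/(n-\lambda)$.

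If $G(c)$ is replaced by a uniform string, then $\mathbb E2^{-e}\le2^{-n}$, so the test accepts with probability at most $2^{-\lambda}$. By the security of $G$, its ideal acceptance probability is negligible. This holds uniformly in $p$, because the worst model for each $n$ can be hard-wired into one polynomial-size circuit family. Thus
$$\mathrm{adv}(\varphi_p,g)\ge1-\frac{E+1}{n-\lambda}-\mathrm{negl}(n).\tag{5}$$

**Claim 3: part (b) holds.**

The program for $g$ gives a causal model of length $m+O(1)$ with loss $H$. Every $\Delta$-optimal model therefore satisfies
$$|p|+E\le m+\Delta+C.\tag{6}$$
This proves the upper bound. It also gives $E\le n-2\lambda+C$, so the advantage in (5) is at least $1/n$ for large $n$. The lower bound follows from (2). ∎

### B.2 Proof of Corollary 4.2

By (1), each program predicts at most one $g_\xi$ with error at most $\delta$. Hence $K_\delta(g_\xi)>n-2s-\lambda$ for all but a $2^{-\lambda}$ fraction of $\xi$. This exceeds $2s+\Delta$ for large $n$. Each $g_\xi$ has a polynomial-time program of length $n-2s+O(\log n)\le n-2\lambda-\Delta$. Both parts of Theorem 4.1 apply, and $K_\delta(g_\xi)-s\ge n-4s$. ∎

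### B.3 Proof of Proposition 4.3

Take $n=m$, and let $\lambda$ be of the order of a small enough power of $m$ that $s=o(m^\varepsilon)$. One-way functions give a pseudorandom function $F_\kappa:\{0,1\}^m\to\{0,1\}^{4m}$ and a pseudorandom permutation $\Pi_\kappa$ of $\{0,1\}^m$, both with $\lambda$-bit keys (Håstad et al., 1999; Goldreich et al., 1986; Luby & Rackoff, 1988; Naor & Reingold, 1999).

Write $a=(\mathbf a,\bar a)$, where $\mathbf a$ is the first $kd$ bits, and let $c_\xi(\mathbf a)$ be the block parities for $g_\xi$. For seeds $z=(\kappa,\xi)$ and $w=(\kappa',\xi')$, define
$$f_z(a)=F_\kappa(a)\oplus G(c_\xi(\mathbf a)),\qquad \pi_w(a)=\Pi_{\kappa'}\big(\mathbf a,\ \bar a\oplus G(c_{\xi'}(\mathbf a))\big).$$
The first is a pseudorandom function plus an independent efficient function. The second is a pseudorandom permutation composed with an independent efficient permutation. Both are therefore pseudorandom.

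For each document type containing $z$, let $M_p(z)$ be the mass that $p$ gives to documents with that seed. Then $\sum_zM_p(z)\le1$.

**Claim 1: the source and factual extension have bounded epiplexity.**

This is the argument of Anonymous (2026). Sampling the seed uniformly gives a causal model with $L\le2m+C_0$. By Jensen's inequality, any $p$ has loss at least $m-\log M_p(z)$. An optimal model therefore has $2^{-|p|}M_p(z)\ge2^{-m-C_0}$. The fraction of seeds admitting such a model with $|p|\ge C$ is at most $2^{C_0}\sum_{|p|\ge C}2^{-|p|}$. By Kraft's inequality, this is below $1/400$ for a large constant $C$.

**Claim 2: the bounds for deletion and reordering hold for a $1-o(1)$ fraction of seeds.**

Storing $z$ gives $L\le2m+O(\log m)$. Every loss is at least $m$, which proves the upper bound.

Fix $\kappa$. Let $\varphi_p(\mathbf a,c)$ draw $\bar a$ uniformly and accept if
$$-\log p(a,F_\kappa(a)\oplus G(c))\le4m,$$
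using the prefix probability for reordering. For an optimal $p$, Markov's inequality gives real acceptance probability at least $1/2-o(1)$. In the ideal experiment the argument is indistinguishable from $5m$ uniform bits, so the test accepts with probability at most $2^{-m}+\mathrm{negl}(m)$. Now (3), with $j=m-\lambda$, gives $|p|>m-s-2\lambda$.

**Claim 3: the fictional bound holds for a $1-o(1)$ fraction of seeds.**

Storing $w$ and sampling $z$ gives $L\le7m/3+O(\log m)$. Also, $\mathbb E_z\sum_p2^{-|p|}M_p(z)\le2^{-m}$. So for all but a $2^{-\lambda}$ fraction of $z$, every model has $2^{-|p|}M_p(z)\le2^{\lambda-m}$. Fix such a $z$ and any $\kappa'$.

Let $\varphi_p(\mathbf a,c)$ draw $\bar a$, put $a'=\Pi_{\kappa'}(\mathbf a,\bar a\oplus G(c))$, and accept if
$$|p|-\log p(z,a,f_z(a),a',f_z(a'))\le\lceil8m/3\rceil.$$
For an optimal $p$, the real acceptance probability is at least $1/8-o(1)$.

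By the choice of $z$, at most $2^{5m/3+\lambda+1}$ pairs $(a,a')$ are accepted. In the ideal experiment, the pair is indistinguishable from a uniform element of a set of size $2^{2m-kd}$. The ideal acceptance probability is therefore negligible, uniformly in the hard-wired $p$, $z$, and $\kappa'$. Applying (3) to $\xi'$ gives $|p|>\lfloor m/3\rfloor-s-2\lambda$.

The exceptional seeds in the three claims have total probability at most $1/200+o(1)$. ∎

### B.4 Proofs of Theorem 5.1 and Proposition 5.2

For the theorem, apply Lemma A.1(i) to the test in (5). It uses $k+t\le2k$ examples and succeeds with probability at least $1-\beta-o(1)$. By (6), the excess loss is $o(n)$ when $m+\Delta=o(n)$. It is $O(s)=o(n)$ for the models in Corollary 4.2. ∎

For the proposition, suppose one predictor has accuracy at least $1/2+1/n$ on $J$ of the tasks. Its expected sign is a $[-1,1]$-valued function with correlation at least $2/n$ with each corresponding $(-1)^{g_\xi}$. Cauchy–Schwarz and (1) give
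$$(2J/n)^2\le J+J^2/n^2,$$
so $J\le n^2$.

Fix the learner's coins. By Theorem 4.1(a), the model it receives has length at most $2s$. Its output is determined by that model and $n-5s$ answer bits, leaving at most $2^{n-3s}$ possible predictors. It therefore succeeds on at most $n^22^{n-3s}$ of the $2^{n-2s}$ tasks. ∎

### B.5 Proof of Proposition 6.1

Write $\mathbf x=(v,\mathbf y)$, where $v$ has $l=O(\log n)$ bits. Let $p_1(y)=\sum_vp_0(v,y)$, which is a fixed polynomial-time model. Put $\rho(v\mid y)=p_0(v,y)/p_1(y)$, taking $\rho$ uniform if $p_1(y)=0$.

The dyadic numbers $2^{-l-1}\lceil2^l\rho(v\mid y)\rceil$ sum to at most one. Assigning the remaining mass to $v=0^l$ gives an exactly samplable distribution $\rho'\ge\rho/2$.

For any $T$-time model $p$ of $\mathbf y$, the product $p(y)\rho'(v\mid y)$ is a $T'$-time model of length $|p|+O(1)$. The $\Delta$-optimality of $p_0$ gives
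$$\mathbb E[-\log p_1]+\mathbb E[-\log\rho]\le L(p;\mathbf y)+\mathbb E[-\log\rho]+\Delta+O(1).$$
The common term is finite because $p_0$ is $\Delta$-optimal. Cancel it and add the constant $|p_1|$. ∎

### B.6 Proof of Proposition 6.2

Corollary 4.2 gives the forward direction. Conversely, suppose one-way functions do not exist. We use the nonuniform form of the theorem of Impagliazzo & Luby (1989). For every polynomial-time family $h_n$ with polynomial input length and every inverse polynomial $\zeta$, there are polynomial-size randomized circuits $\mathrm{Inv}$ such that, for infinitely many $n$ and uniform $r$, the pairs $(r,h_n(r))$ and $(\mathrm{Inv}(h_n(r)),h_n(r))$ are within statistical distance $\zeta$.

Let $Y$ be the rewritten document, of length $\ell$, with the seed also drawn at random. Choose a power of two $\tau\in[1/(24\ell),1/(12\ell)]$ and put $\zeta=\tau/(36\ell)$. Apply the theorem to the map from the sampler's coins and an index $i$ to $(i,Y_{<i})$, where each $i\le\ell$ has probability at least $1/(2\ell)$.

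Inverting and reading the next bit gives a randomized next-bit sampler. By Hoeffding's inequality and a union bound, polynomially many fixed coin strings estimate its bias to within $\zeta$ on every prefix. For infinitely many $n$, we obtain a deterministic circuit whose dyadic estimates $\hat\alpha_i$ of $\alpha_i=\Pr[Y_i=1\mid Y_{<i}]$ satisfy
$$\sum_i\mathbb E|\hat\alpha_i-\alpha_i|\le3\ell\zeta.$$

Clip the estimates to $[\tau,1-\tau]$, obtaining $\alpha'_i$. Bounding binary relative entropy by $\chi^2$ divergence gives
$$\mathrm{KL}(\alpha_i\|\alpha'_i)\le\frac{(\alpha_i-\alpha'_i)^2}{\alpha'_i(1-\alpha'_i)\ln2}\le6\left(\frac{|\hat\alpha_i-\alpha_i|}{\tau}+\tau\right).$$
The expected sum over $i$ is at most one bit. Put the circuit in $\sigma_n$. A fixed program $p_0$ then has loss at most $H(Y)+1$, averaged over seeds.

On the other hand, $\sum_p2^{-|p|}p$ has total mass at most one. For every seed, its log loss is at most $\min_pL(p;\cdot)$. The average of this minimum is therefore at least $H(Y)$.

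The nonnegative optimality gap of $p_0$ thus has mean at most $|p_0|+1$. With $C=3(|p_0|+1)$, Markov's inequality shows that $p_0$ is $C$-optimal for at least two thirds of the seeds, for infinitely many $n$. The stated property fails. ∎
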